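# Local Conditions for Strict Feasibility in Nonlinear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Li obtained equivalent conditions of strict feasibility for P\*-maps and co-P₀ functions, two classes defined by inequalities between arbitrary pairs of points. We ask whether local information suffices. We prove that a locally Lipschitz map on a box is a P\*-map with constant $K$ if and only if almost all of its Jacobian matrices are P\*-matrices with constant $K$. The corresponding statement holds for co-P₀ functions on the whole space. We then allow the local constants to degenerate. Let a locally Lipschitz map have P₀ Jacobians with constants $K(x)$ and $c(x)$, and let $\psi$ be a continuous function with values in $[0,1]$ and $\int_0^\infty\psi=\infty$. If $1/K(x)\ge\psi(\|x\|)$ almost everywhere, the complementarity problem is strictly feasible exactly when its solution set is nonempty and bounded. If $c(x)/K(x)\ge\psi(\|x\|)$ almost everywhere, it is strictly feasible exactly when the map takes a positive value somewhere in $R^n$. In dimension at least two, both statements fail for every positive nonincreasing $\psi$ with a finite integral.

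**Key Words.** Complementarity problems, strict feasibility, P\*-maps, co-P₀ functions, handicap, Gale–Nikaidô theorem, Hadamard condition.

## 1. Introduction

Throughout, $\|\cdot\|$ is the Euclidean norm, $e=(1,\dots,1)^T$, $[t]_+=\max\{t,0\}$, and $v_I$ is the subvector of $v$ with indices in $I$. A box is a product of $n$ nondegenerate closed intervals, bounded or not. We write $[u,x]$ for the set of points whose $i$th coordinate lies between $u_i$ and $x_i$ for every $i$. For a continuous map $f:R^n\to R^n$, we study the problem

$$\text{(CP)}\qquad x\ge0,\qquad f(x)\ge0,\qquad x^Tf(x)=0,$$

and the following conditions, numbered as in Zhao and Li (Ref. 1):

- (C1) The CP is strictly feasible, that is, $u>0$ and $f(u)>0$ for some $u$.
- (C2) The solution set is nonempty and bounded.
- (C3) The CP is solvable and stable in the sense of Facchinei (Ref. 2).
- (C4) There is a point $u\in R^n$, of arbitrary signs, with $f(u)>0$.

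For continuous P₀-functions, (C2) implies (C1); see Ravindran and Gowda (Ref. 3). Zhao and Li proved the converse for P\*-maps, using an existence theorem of Zhao and Han (Ref. 4). They also introduced co-P₀ functions and proved that (C4) implies (C1) for a P\*-map that is co-P₀. Solvability under (C1) is known for the wider classes of quasi-P\* maps and P$(\tau,\alpha,\beta)$-maps of Zhao and Isac (Ref. 5); see also Section 3.5 of Ref. 6.

Each of these hypotheses compares the values of $f$ at points that may be far apart. This is hard to check, and it suggests the question of this paper. *Can the equivalences of Zhao and Li be deduced from the Jacobian alone, and how far may the constants of the Jacobian degenerate before the equivalences are lost?*

For monotone maps, one passes from the Jacobian to the map by integrating along a segment. This is not available here, because an average of P\*-matrices need not even be a P₀-matrix. Gale and Nikaidô (Ref. 7) and Moré and Rheinboldt (Ref. 8) overcame the same obstacle for P- and P₀-functions on boxes, and Ref. 9 treats nonsmooth maps by generalized Jacobians. These results concern signs and give no P\* constant. The Jacobians of a smooth P\*-map are P\*-matrices with the same constant, a fact used in interior-point methods (Refs. 10–11). We know of no earlier proof of the converse. The best constant of a single matrix, essentially its handicap, has been studied in detail (Refs. 12–14).

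We answer the question as follows.

(a) The P\* property is local on every box, and the co-P₀ property is local on $R^n$. No loss occurs in either constant (Theorems 3.1 and 3.2).

(b) Let $f$ be locally Lipschitz with P₀ Jacobians, and let $K(x)$ and $c(x)$ be the constants of $f'(x)$. Then (C1) and (C2) are equivalent whenever $1/K(x)$ dominates a continuous weight $\omega(x)$ for which the metric $\omega\,ds$ puts infinity at infinite distance. Likewise, (C1) and (C4) are equivalent whenever $c(x)/K(x)$ dominates such a weight (Theorems 4.2 and 4.3). For instance, $K(x)$ may grow like $\|x\|\log\|x\|$, and it may be infinite on a bounded set.

(c) For $n\ge2$, the condition in (b) is exact among positive nonincreasing radial weights (Theorem 5.1).

The condition in (b) has the form of the Hadamard condition for global invertibility (Refs. 15–16), with $K(x)$ in place of $\|f'(x)^{-1}\|$. Our Jacobians may be singular everywhere. Constant weights give back Theorems 4.1 and 4.2 of Ref. 1, and Example 4.1 lies outside both classes of Ref. 5.

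Section 2 contains the definitions and two lemmas on P₀-functions. Section 3 proves the Jacobian characterizations. Section 4 treats strict feasibility, Section 5 treats sharpness, and Section 6 has final remarks.

## 2. Definitions and Basic Lemmas

For $v,y\in R^n$, put

$$S_+(v,y)=\sum_i[v_iy_i]_+,\qquad S_-(v,y)=\sum_i[-v_iy_i]_+.$$

We call $(v,y)$ a *P₀-pair* if $v=0$ or if some index satisfies $v_i\ne0$ and $v_iy_i\ge0$. The *secant pairs* of $f$ on a set $X$ are the pairs $(x-u,f(x)-f(u))$ with $x,u\in X$. The *tangent pairs* at a point $x$ of differentiability are the pairs $(v,f'(x)v)$.

**Definition 2.1.** See Refs. 1, 4, 8. A map $f$ is

(a) a P₀-function on $X$ if all its secant pairs on $X$ are P₀-pairs;

(b) a P\*-map with constant $K\ge1$ on $X$ if they all satisfy

$$S_-(v,y)\le K S_+(v,y);\tag{1}$$

(c) a co-P₀ function with constant $c>0$ on $X$ if they all satisfy

$$\max_i v_iy_i\ge c\|y\|^2.\tag{2}$$

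The same terms apply to a matrix $M$, regarded as a linear map. Let $K(M)\in[1,\infty]$ and $c(M)\in[0,\infty]$ be its best constants, with $K(M)=\infty$ or $c(M)=0$ if the inequality holds for no constant. We read $c(M)/K(M)$ as zero when $K(M)=\infty$. Our $K$ is $1+\kappa$ in Ref. 1 and $1+4\kappa$ in Ref. 12, and $K=1$ means monotonicity.

A pair that satisfies (1) is a P₀-pair. We use two standard facts from Ref. 17: principal submatrices of a P₀-matrix $M$ are P₀-matrices, and $\det(M+D)>0$ for every positive diagonal matrix $D$.

The first lemma is a discrete form of the argument of Gale and Nikaidô, in which one travels through a box and discards each coordinate once it reaches its face. We allow the function to change at every step.

**Lemma 2.1.** Let $u\ne x$ and $\eta>0$. For $\xi\in[u,x]$, put

$$Q(\xi)=\{z\in[u,x]:\|z-\xi\|_\infty\le\eta\}.$$

Let $\xi^0=u$. Suppose that, once $\xi^0,\dots,\xi^k$ are chosen, we are given a continuous P₀-function $g^k$ on $Q(\xi^k)$, which may depend on these points. Then the points $\xi^{k+1}\in Q(\xi^k)\cap[\xi^k,x]$ can be chosen so that $\xi^N=x$ for some $N$, and so that one index $l$ with $x_l\ne u_l$ satisfies

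$$(x_l-u_l)\,[g^k_l(\xi^{k+1})-g^k_l(\xi^k)]\ge0,\qquad k=0,\dots,N-1.\tag{3}$$

**Proof.** Suppose that $\xi=\xi^k\ne x$, and let $S=\{i:\xi_i\ne x_i\}$. Put

$$h_i=\operatorname{sign}(x_i-\xi_i)\min\{\eta,|x_i-\xi_i|\}.$$

For $p$ in the simplex of probability vectors supported on $S$, define $\zeta_i(p)=\xi_i+h_ip_i/\|p\|_\infty$. The sets

$$C_i=\{p:\ h_i[g^k_i(\zeta(p))-g^k_i(\xi)]\ge0\},\qquad i\in S,$$

are closed. By the P₀ property, each $p$ belongs to some $C_i$ with $p_i>0$. The Knaster–Kuratowski–Mazurkiewicz lemma gives a point $p$ common to all of them. Set $\xi^{k+1}=\zeta(p)$.

At each step, some coordinate either reaches its final value or advances toward it by $\eta$. Hence the process ends. Choose $l$ with $\xi^{N-1}_l\ne x_l$. This index belongs to $S$ at every step, and (3) follows. □

**Lemma 2.2.** A continuous map $g$ on a box $X$ is a P₀-function on $X$ under either of the following assumptions:

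(a) $g$ is a P₀-function on a relative neighborhood of each point of $X$;

(b) $g$ is locally Lipschitz, and $g'(x)$ is a P₀-matrix for almost every $x\in X$.

**Proof.** In case (a), let $u\ne x$. By compactness, $g$ is a P₀-function on every $Q(\xi)$ when $\eta$ is small. Apply Lemma 2.1 with $g^k=g$ and sum (3) over $k$.

In case (b), suppose that $u\ne x$ and

$$(x_i-u_i)[g_i(x)-g_i(u)]<0,\qquad i\in S:=\{i:x_i\ne u_i\}.$$

We may assume that $X$ is compact. These inequalities persist under small changes of $x_S$, of $u_S$, and of the common remaining coordinates. By Fubini's theorem, we can choose the latter so that the hypothesis on $g'$ holds almost everywhere on the corresponding slice. Passing to that slice, we may assume that $S=\{1,\dots,n\}$. After a further small change, $x$ and $u$ lie in the set $E$ of interior points at which $g$ has a P₀ Jacobian.

Let $\phi:R^n\to\operatorname{int}X$ be a diffeomorphism that acts increasingly on each coordinate, and write $x=\phi(p)$, $u=\phi(q)$. There is a positive diagonal matrix $D$ with $D(p-q)=g(u)-g(x)$. The map

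$$H(z)=g(\phi(z))+Dz$$

is locally Lipschitz and satisfies $H(p)=H(q)$. Since $H(z)-Dz$ is bounded, every fiber of $H$ is compact and has total degree one.

On $\phi^{-1}(E)$, the matrix $H'=[g'(\phi)+D(\phi')^{-1}]\phi'$ has positive determinant. Each point of this set is therefore isolated in its fiber and has local degree one. The complement of $\phi^{-1}(E)$ is a null set, and so is its image under $H$. By additivity of the degree, almost every value has exactly one preimage.

However, the local degrees at $p$ and $q$ are nonzero. Thus every value near $H(p)$ has one preimage near $p$ and another near $q$. This is a contradiction. □

## 3. Jacobian Characterizations of P\*-Maps and Co-P₀ Functions

The set of matrices with $K(M)\le K$ is not convex in general. For example, $\begin{bmatrix}1&4\\0&1\end{bmatrix}$ and its transpose have constant $4$, while their average has a negative determinant. Instead of averaging, we add to $f$ a linear map that turns a violation of (1) into a violation of the P₀ property.

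**Theorem 3.1.** Let $f$ be continuous on a box $X$, and let $K\ge1$. The following conditions are equivalent:

(a) $f$ is a P\*-map with constant $K$ on $X$;

(b) $f$ is a P\*-map with constant $K$ on a relative neighborhood of each point of $X$.

If $f$ is locally Lipschitz, they are also equivalent to the following:

(c) $K(f'(x))\le K$ for almost every $x\in X$.

**Proof.** Condition (a) implies (b), and it implies (c) by taking difference quotients. Assume (b) or (c), and suppose that a secant pair $(a,b)$ satisfies $S_-(a,b)>KS_+(a,b)$. By continuity, we may assume that no $a_i$ vanishes.

Let $I=\{i:a_ib_i<0\}$, and let $J$ be its complement. Choose numbers $m_j>a_jb_j$, $j\in J$, whose sum $m$ satisfies $Km<S_-(a,b)$. For $i\in I$, put $\pi_i=|a_ib_i|/S_-(a,b)$, so that $\sum_I\pi_i=1$. Define a matrix $A$ by

$$(Av)_i=\frac{Km\pi_i}{a_i^2}\,v_i\quad(i\in I),\qquad (Av)_j=\frac{m_j}{a_j}\Big(\frac{v_j}{a_j}-2t\Big)\quad(j\in J),$$

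where $t=\sum_I\pi_iv_i/a_i$. Convexity of the square and completion of the square give

$$\sum_{i\in I}v_i(Av)_i\ge Kmt^2,\qquad v_j(Av)_j\ge-m_jt^2\quad(j\in J).\tag{4}$$

We claim that $(v,y+Av)$ is a P₀-pair whenever $(v,y)$ satisfies (1). Otherwise, $v\ne0$ and $v_ly_l<-v_l(Av)_l$ for all $l$ with $v_l\ne0$. If $v_I=0$, then $t=0$ and all these products $v_ly_l$ are negative, contrary to (1). If $v_I\ne0$, then (4) yields

$$S_-(v,y)>Kmt^2,\qquad S_+(v,y)\le mt^2,$$

again contrary to (1). This proves the claim.

By the claim and Lemma 2.2, the map $f(z)+Az$ is a P₀-function on $X$. But $t=1$ for $v=a$, so its secant pair $(a,b+Aa)$ satisfies

$$a_i(b+Aa)_i=\pi_i[Km-S_-(a,b)]<0\quad(i\in I),$$

$$a_j(b+Aa)_j=a_jb_j-m_j<0\quad(j\in J).$$

This is a contradiction. □

For $K=1$, the theorem holds on every convex domain. The next example shows that this is false for each $K>1$.

**Example 3.1.** Fix $K>1$, and take $\varepsilon>0$ with $1+\varepsilon<K(1-\varepsilon)$. For $|\sigma|\le1$, let

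$$D_\sigma=\operatorname{diag}\big(K^{(1+\sigma)/2},K^{(1-\sigma)/2}\big),\qquad M_\sigma=D_\sigma\begin{bmatrix}\varepsilon&-\sigma\\ \sigma&\varepsilon\end{bmatrix}.$$

Then $(M_1+M_{-1})e<0$. Choose a smooth function $\sigma(t)$ that passes quickly from $1$ to $-1$ near $t=1/2$, so that $\int_0^1M_{\sigma(r)}e\,dr<0$. With $t=(x_1+x_2)/2$, define

$$f(x)=\int_0^tM_{\sigma(r)}e\,dr+M_{\sigma(t)}(x-te).$$

We have $f'(x)=M_{\sigma(t)}+O(\|x-te\|)$. Hence $D_{\sigma(t)}^{-1}f'(x)$ is positive definite on a thin convex neighborhood of the segment from $0$ to $e$. The two diagonal entries of $D_\sigma$ have ratio at most $K$, so $K(f'(x))\le K$ there. Yet $f(e)-f(0)<0$, and $f$ is not even a P₀-function on that neighborhood.

We turn to the second hypothesis of Zhao and Li.

**Theorem 3.2.** Let $c>0$. A map $f:R^n\to R^n$ is a co-P₀ function with constant $c$ if and only if it is locally Lipschitz and $c(f'(x))\ge c$ for almost every $x$.

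**Proof.** Inequality (2) implies $\|y\|\le\|v\|/c$. Thus a co-P₀ function is Lipschitz, and difference quotients give the condition on $f'$.

Conversely, assume that condition. The set $\mathcal M=\{M:c(M)\ge c\}$ is compact, and $f$ is Lipschitz with constant $1/c$. Suppose that a secant pair $(a,b)$ violates (2). Then $b\ne0$, hence $a\ne0$, and there is $c'\in(0,c)$ with $a_ib_i<c'\|b\|^2$ for all $i$. Since

$$\inf_{\lambda>0}\frac{(a_i+\lambda b_i)^2}{4\lambda}=[a_ib_i]_+,$$

we can choose $\lambda_i>0$ with $(a_i+\lambda_ib_i)^2\le4\lambda_ic'\|b\|^2$. Define a matrix $A$ by

$$(Ay)_i=(a_i+\lambda_ib_i)\frac{b^Ty}{\|b\|^2}-\lambda_iy_i.$$

Then $Ab=a$, and completing the square gives

$$y_i(Ay)_i\le c'\frac{(b^Ty)^2}{\|b\|^2}\le c'\|y\|^2,\qquad\text{for all }i.$$

Let $M\in\mathcal M$ and $0\le\theta\le1$. If $v=\theta AMv$, then $y=Mv$ satisfies

$$c\|y\|^2\le\max_iv_iy_i\le c'\|y\|^2,$$

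so $y=0$ and $v=0$. The matrices $\mathrm{Id}-\theta AM$ are therefore nonsingular. By compactness, their inverses have norm at most some constant $C$.

Put $F_\theta(x)=x-\theta Af(x)$, and suppose that $F_\theta$ is a bi-Lipschitz bijection of $R^n$, as it is for $\theta=0$. It preserves null sets, so the derivative of its inverse has norm at most $C$ almost everywhere. Hence $F_\theta^{-1}$ has Lipschitz constant at most $C$. If $|\theta'-\theta|\le c/(2C\|A\|)$, then $F_{\theta'}\circ F_\theta^{-1}$ differs from the identity by a contraction. Thus $F_{\theta'}$ is also a bi-Lipschitz bijection.

After finitely many such steps, we find that $F_1$ is injective. But $F_1$ has the secant pair $(a,a-Ab)=(a,0)$, which is a contradiction. □

**Corollary 3.1.**

(a) A map on $R^n$ is both a P\*-map and a co-P₀ function if and only if it is locally Lipschitz, $\operatorname{ess\,sup}K(f')<\infty$, and $\operatorname{ess\,inf}c(f')>0$.

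(b) A continuous piecewise affine map on a box, with finitely many pieces, is a P\*-map if and only if the matrix of each full-dimensional piece is sufficient. Its best constant is the largest of the constants of these matrices.

**Proof.** Apply Theorems 3.1 and 3.2. For (b), use also the theorem of Väliaho (Ref. 13) that a matrix is sufficient exactly when it is a P\*-matrix. □

## 4. Equivalent Conditions of Strict Feasibility under Local Hypotheses

Let $X$ be $R^n_+$ or $R^n$. A *weight* is a continuous function $\omega:X\to[0,1]$. It defines the pseudometric

$$d(u,x)=\inf_\gamma\int_\gamma\omega\,ds\ \le\|x-u\|,$$

where $\gamma$ runs over the polygonal paths in $X$ from $u$ to $x$. We call $\omega$ *complete* if $d(0,x)\to\infty$ as $\|x\|\to\infty$ in $X$. A radial weight $\psi(\|x\|)$ is complete exactly when $\int_0^\infty\psi=\infty$.

For $w\ge0$, a P₀-pair $(v,y)$ is called *$w$-admissible of the first kind* if

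$$w\,S_-(v,y)\le S_+(v,y),\tag{5}$$

and *$w$-admissible of the second kind* if

$$w\,\|y\|^2S_-(v,y)\le S_+(v,y)^2.\tag{6}$$

Inequality (1) gives (5) with $w=1/K$. Inequalities (1) and (2) together give (6) with $w=c/K$. Admissibility persists when $w$ is decreased.

**Definition 4.1.** Let $f$ be continuous on $X$. We say that $\omega$ is a weight of the first [second] kind for $f$ if one of the following holds, with admissibility of the first [second] kind:

(i) $f$ is locally Lipschitz, and for almost every $x$ all tangent pairs at $x$ are $\omega(x)$-admissible;

(ii) for every $x$ and $\varepsilon>0$, all secant pairs on some relative neighborhood of $x$ are $[\omega(x)-\varepsilon]_+$-admissible.

In either case, $f$ is a P₀-function on $X$ by Lemma 2.2. Where $\omega=0$, only the P₀ property is required. Alternative (ii) is included so that continuous maps which are not locally Lipschitz are covered as well.

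The following estimate is the basis of this section.

**Theorem 4.1.** Let $x,u\in X$, $a=x-u$, and $b=f(x)-f(u)$. Let $I$ be a nonempty set of indices with $a_ib_i<0$ for $i\in I$. Let $J$ be its complement, and put $\delta=\min_I|b_i|$. If $\omega$ is a weight of the first kind for $f$, then

$$\delta\,[d(u,x)-\|a_J\|_1]\le\sum_{j\in J}[a_jb_j]_+.\tag{7}$$

If $\omega$ is a weight of the second kind for $f$, then

$$\delta\,[d(u,x)-\|a_J\|_1]\le4\|a_J\|^2.\tag{8}$$

**Proof.** By continuity, we may assume that no $a_j$ vanishes, so that $[u,x]$ is a box. Choose any numbers $m_j>[a_jb_j]_+$, $j\in J$. Put

$$m=\sum_Jm_j\quad\text{(first kind)},\qquad m=4\|a_J\|^2\quad\text{(second kind)}.$$

It suffices to prove that $\delta\Delta\le m$ whenever $0<\Delta<d(u,x)-\|a_J\|_1$. Fix such a $\Delta$, and choose $\varepsilon>0$ with

$$\Delta+\varepsilon\|a\|_1+\|a_J\|_1\le d(u,x).\tag{9}$$

With $Q(\xi)$ as in Lemma 2.1, put

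$$w(\xi)=\Big[\max_{Q(\xi)}\omega-\varepsilon\Big]_+.$$

By compactness and the continuity of $\omega$, the following holds for all small $\eta$ and all $\xi\in[u,x]$. In case (i) of Definition 4.1, the tangent pairs at almost every point of $Q(\xi)$ are $w(\xi)$-admissible. In case (ii), the secant pairs on $Q(\xi)$ are $w(\xi)$-admissible.

*Step 1. A perturbation that preserves the P₀ property.* Fix $\xi$, write $w=w(\xi)$, and let $0\le s\le w/\Delta$. Define

$$G_i(z)=\frac{ms}{\Delta}(z_i-\xi_i)\quad(i\in I),$$

$$G_j(z)=\frac{m_j}{a_j^2}\big(z_j-\xi_j-2a_js\|z_I-\xi_I\|\big)\quad(j\in J).$$

We show that $f+G$ is a P₀-function on $Q(\xi)$. The map $G$ is Lipschitz, and each of its secant or tangent pairs $(v,h)$ has the form

$$h_i=\frac{ms}{\Delta}v_i,\qquad h_j=\frac{m_j}{a_j^2}(v_j-2a_jst),\qquad\text{with }|t|\le\|v_I\|.$$

By Lemma 2.2, it is enough to show that $(v,y+h)$ is a P₀-pair whenever $(v,y)$ is $w$-admissible.

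Suppose that it is not. Then $v\ne0$, and $v_ly_l<-v_lh_l$ whenever $v_l\ne0$. If $s=0$ or $v_I=0$, then all products $v_lh_l$ are nonnegative, and $(v,y)$ is not a P₀-pair. Hence $s>0$ and $v_I\ne0$. Summing over $I$ and using $w\ge s\Delta$, we obtain

$$w\,S_-(v,y)>ms^2\|v_I\|^2.\tag{10}$$

In particular, $y\ne0$. Moreover, positive products $v_jy_j$ occur only for $j\in J$.

For the first kind, completing the square gives $v_jy_j\le-v_jh_j\le m_js^2t^2$. Thus $S_+(v,y)\le ms^2\|v_I\|^2$, and (10) contradicts (5).

For the second kind, $v_jy_j>0$ implies $v_jh_j<0$, and hence $|v_j|\le2|a_j|s\|v_I\|$. By the Cauchy–Schwarz inequality,

$$S_+(v,y)^2\le4\|a_J\|^2s^2\|v_I\|^2\|y\|^2=ms^2\|v_I\|^2\|y\|^2,$$

and (10) contradicts (6).

*Step 2. Construction of a path.* Apply Lemma 2.1 with $g^k=f+G^k$, where $G^k$ is the map of Step 1 for $\xi=\xi^k$ and $s=s_k$. The numbers $s_k$ are defined as follows. Put

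$$v^k=\xi^{k+1}-\xi^k,\qquad\sigma_k=\sum_{r<k}s_r\|v^r_I\|,$$

and let $s_k=w(\xi^k)/\Delta$ if $\sigma_k<1$, and $s_k=0$ otherwise. We claim that $\sigma=\sigma_N$ satisfies

$$1\le\sigma\le1+\sqrt n\,\eta/\Delta.\tag{11}$$

The upper bound holds because each step adds at most $\sqrt n\,\eta/\Delta$, and nothing is added once the sum reaches one. Suppose that $\sigma<1$. Then $s_k=w(\xi^k)/\Delta$ for every $k$. The polygon through the points $\xi^k$ is monotone in each coordinate, and $\omega\le1$. Therefore,

$$d(u,x)\le\sum_k[w(\xi^k)+\varepsilon]\,\|v^k_I\|+\sum_k\|v^k_J\|\le\sigma\Delta+\varepsilon\|a\|_1+\|a_J\|_1.$$

This contradicts (9) and proves (11).

*Step 3. The last coordinate.* Let $l$ be the index given by Lemma 2.1. Since $G^k(\xi^k)=0$, summing (3) gives

$$a_lb_l+a_l\sum_kG^k_l(\xi^{k+1})\ge0.$$

If $l\in J$, the left side equals $a_lb_l+m_l(1-2\sigma)$, which is negative by (11) and the choice of $m_l$. Hence $l\in I$, and

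$$\delta\le|b_l|\le\frac m\Delta\sum_ks_k|v^k_l|\le\frac{m\sigma}{\Delta}.$$

Letting $\eta\to0$ in (11) gives $\delta\Delta\le m$. □

We use below the following consequence of Brouwer's theorem (see Ref. 6). If $F$ is continuous on a compact box $\prod_i[p_i,q_i]$, then the box contains a point $x$ such that

$$F_i(x)\le0\ \text{ if }x_i>p_i,\qquad F_i(x)\ge0\ \text{ if }x_i<q_i.\tag{12}$$

**Theorem 4.2.** Let $\omega$ be a weight of the first kind for $f$ on $R^n_+$.

(a) If $u$ is strictly feasible, then every solution $x$ of the CP satisfies

$$d(u,x)\le\|u\|_1+\frac{u^Tf(u)}{\min_if_i(u)}.$$

(b) If $\omega$ is complete, then (C1), (C2), and the following condition are equivalent: for every $\nu>0$, there is a unique $x(\nu)>0$ with $x_i(\nu)f_i(x(\nu))=\nu$ for all $i$. When they hold, this central path is continuous, and it is bounded on every interval $(0,\bar\nu]$.

**Proof.** Let $u$ be strictly feasible, and put $\mu=\min_if_i(u)$. We use the notation of Theorem 4.1.

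(a) Take $I=\{i:x_i>u_i\}$. For $i\in I$, we have $b_i=-f_i(u)\le-\mu$. For $j\in J$, we have $|a_j|\le u_j$ and $a_jb_j\le u_jf_j(u)$. Now (7) gives the bound. If $I$ is empty, then $d(u,x)\le\|u\|_1$ directly.

(b) Assume (C1). Fix $\bar\nu>0$, and put $\rho=\max\{\|u\|_\infty,2\bar\nu/\mu\}$. Consider the points $x\ge0$ such that

$$x_if_i(x)\le\bar\nu\ \text{ for all }i,\qquad f_j(x)\ge0\ \text{ whenever }x_j\le\rho.\tag{13}$$

For such a point, take $I=\{i:x_i>\rho\}$. For $i\in I$, we have $a_i>0$ and $b_i\le-\mu/2$. For $j\in J$, we have $|a_j|\le\rho$ and

$$a_jb_j=x_jf_j(x)-x_jf_j(u)-u_jf_j(x)+u_jf_j(u)\le\bar\nu+u_jf_j(u).$$

Hence, by (7), or directly if $I$ is empty,

$$d(u,x)\le n\rho+2[n\bar\nu+u^Tf(u)]/\mu.$$

By completeness, there is $R>\rho$ such that (13) implies $\|x\|_\infty<R$. In particular, the solution set is bounded.

Apply (12) to $f$ on $[0,R]^n$. The resulting point satisfies (13), so none of its coordinates equals $R$. It therefore solves the CP, and (C2) holds.

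For $0<\nu\le\bar\nu$, apply (12) to $F_i(x)=f_i(x)-\nu/x_i$ on $[r,R]^n$. Here $r>0$ is so small that $\nu/r$ exceeds every $f_i$ on $[0,R]^n$. No coordinate of the resulting point equals $r$, so the point satisfies (13). Then no coordinate equals $R$ either, and $x_if_i(x)=\nu$ for all $i$.

Two distinct points $x,x'$ with this property would satisfy

$$(x_i-x_i')[f_i(x)-f_i(x')]=-\nu(x_i-x'_i)^2/(x_ix_i'),$$

contrary to the P₀ property. Thus $x(\nu)$ is unique. It is bounded by (13), and its continuity follows from boundedness and uniqueness.

Conversely, each $x(\nu)$ is strictly feasible. Finally, assume (C2). The map $x\mapsto f([x]_+)$ is a continuous P₀-function on $R^n$ with the same CP as $f$. For such a function, a nonempty bounded solution set implies strict feasibility (Ref. 3; see also Section 4 of Ref. 1). □

The bound in (a) involves neither $K$ nor any further constant depending on the dimension. All dependence on the local constants is contained in the metric.

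If $f$ is also a continuously differentiable P₀-function on $R^n$, then (C3) can be added to the list in (b). Indeed, for such functions a solvable CP is stable exactly when its solution set is bounded (Ref. 2, as stated in Lemma 4.2 of Ref. 1).

**Theorem 4.3.** Let $\omega$ be a complete weight of the second kind for $f$ on $R^n$. For all $u\in R^n$, $p\ge u$, and $\mu>0$, there is a point $x\ge p$ with

$$f(x)\ge f(u)-\mu e,\qquad d(u,x)\le\|p-u\|_1+4\|p-u\|^2/\mu.$$

In particular, (C1) and (C4) are equivalent.

**Proof.** Apply (12) to $F(x)=f(x)-f(u)+\mu e$ on $[p,p+Re]$, and take $I=\{i:x_i>p_i\}$. For $i\in I$, we have $a_i>0$ and $b_i\le-\mu$. For $j\in J$, we have $a_j=p_j-u_j$. The bound on $d(u,x)$ follows from (8), or directly if $I$ is empty.

This bound does not depend on $R$. By completeness, $x<p+Re$ when $R$ is large, and then $F(x)\ge0$.

If $f(u)>0$, choose $p>0$ with $p\ge u$, and choose $\mu<\min_if_i(u)$. The point $x$ is then strictly feasible. The implication from (C1) to (C4) is trivial. □

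Theorem 4.3 says that $f(R^n)-R^n_+$ and $f(R^n_+)-R^n_+$ have the same closure. For monotone maps, range identities of this type go back to Brézis and Haraux (Ref. 18), who assume a global inequality.

For radial weights, the two theorems read as follows.

**Corollary 4.1.** Let $f$ be locally Lipschitz on $R^n$, with $f'(x)$ a P₀-matrix almost everywhere. Let $\psi:[0,\infty)\to[0,1]$ be continuous, with $\int_0^\infty\psi=\infty$.

(a) If $1/K(f'(x))\ge\psi(\|x\|)$ almost everywhere on $R^n_+$, then (C1) and (C2) are equivalent.

(b) If $c(f'(x))/K(f'(x))\ge\psi(\|x\|)$ almost everywhere on $R^n$, then (C1) and (C4) are equivalent.

The function $\psi$ need not be monotone or positive. For (a), it is enough that the Jacobians have bounded constants on infinitely many disjoint spherical shells of unit width centered at the origin, and that they are P₀-matrices elsewhere.

**Example 4.1.** For $0<\alpha\le1$, let

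$$M_\pm(\alpha)=\begin{bmatrix}\alpha&\pm2\\0&1\end{bmatrix}.$$

With $y=M_\pm(\alpha)v$, we have $v_2y_2=v_2^2$ and $v_1y_1\ge-v_2^2/\alpha$. Thus

$$K(M_\pm(\alpha))\le1/\alpha.\tag{14}$$

Put $T(t)=\int_0^t(1+|r|)^{-1}dr$, and define

$$f(x)=(1+T(x_1)-2x_2,\ x_2).$$

By (14), $K(f'(x))\le1+\|x\|$, so Corollary 4.1(a) applies to $f+q$ for every $q$.

The secant pair $(a,b)$ from $0$ to $x=(r,T(r))$ has products $-rT(r)$ and $T(r)^2$. For large $r$, it violates every inequality of the form

$$(1+\tau)\max_ia_ib_i+\min_ia_ib_i\ge-\beta\|a\|^{\alpha'},\qquad\alpha'<1.$$

Hence $f$ is not a P$(\tau,\alpha',\beta)$-map in the sense of Ref. 5. For any fixed $\tau$ and large $r$, we also have

$$f(0)^Ta-\tau S_+(a,b)=r-\tau T(r)^2>0,\qquad f(x)^Ta=r-rT(r)+T(r)^2<0.$$

Hence $f$ is not a quasi-P\* map either.

## 5. Sharpness of the Integral Condition

The next result shows that neither part of Corollary 4.1 survives a convergent integral. In part (b) of the corollary, the decay of either factor, $c$ or $1/K$, is enough to cause failure.

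**Theorem 5.1.** Let $n\ge2$, and let $\psi:[0,\infty)\to(0,1]$ be continuous and nonincreasing, with $\int_0^\infty\psi<\infty$. For each statement below, there is a Lipschitz map $f:R^n\to R^n$ with the stated properties. The bounds on $f'$ hold almost everywhere.

(a) $1/K(f'(x))\ge\psi(\|x\|)$, and the CP is strictly feasible but has no solution.

(b) $1/K(f'(x))\ge\psi(\|x\|)$, and the CP is strictly feasible but has an unbounded solution set.

(c) $c(f'(x))\ge1$ and $1/K(f'(x))\ge\psi(\|x\|)$, and (C4) holds but the CP is infeasible.

(d) $K(f'(x))=1$ and $c(f'(x))\ge\psi(\|x\|)$, and (C4) holds but the CP is infeasible.

**Proof.** It suffices to take $n=2$, since we can append the components $f_i\equiv1$ for $i>2$. Put

$$\tau(t)=\int_t^\infty\psi(|r|)\,dr,\qquad\alpha=\psi(|x_1|).$$

Then $\tau>0$, $\tau(t)\to0$ as $t\to\infty$, $\tau'(x_1)=-\alpha$, and $\psi(\|x\|)\le\alpha\le1$.

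(a) Let $f(x)=(2x_2-\tau(x_1),\ x_2)$. Its Jacobian is $M_+(\alpha)$, so (14) applies. The point $(t,1)$ is strictly feasible for large $t$. A solution would have $x_2=0$, and then $f_1(x)<0$.

(b) Let $f(x)=([2x_2-\tau(x_1)]_+,\ x_2)$. Almost everywhere, its Jacobian is $M_+(\alpha)$ or $\operatorname{diag}(0,1)$. Again $(t,1)$ is strictly feasible for large $t$, and every point $(t,0)$ with $t\ge0$ is a solution.

(c) Let $f(x)=\frac18(-2x_2-\tau(x_1),\ x_2+2)$. For $y=M_-(\alpha)v$, we have $v_2y_2\ge0$ and

$$4\max_iv_iy_i\ge\alpha v_1y_1+3v_2y_2=y_1^2+2y_1y_2+3y_2^2\ge\tfrac12\|y\|^2.$$

Hence $f'=M_-(\alpha)/8$ satisfies $c(f')\ge1$, and $K(f')\le1/\alpha$ by (14). We have $f(t,-1)>0$ for large $t$, while $f_1<0$ on $R^2_+$.

(d) Let $f(x)=\frac18(-x_2-\tau(x_1),\ x_1+x_2)$. The matrix $M=8f'(x)$ has norm at most $2$, and

$$2\max_iv_i(Mv)_i\ge v^TMv=\alpha v_1^2+v_2^2\ge\alpha\|Mv\|^2/4.$$

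Thus $K(f')=1$ and $c(f')\ge\alpha$. Once more, $f(t,-1)>0$ for large $t$, while $f_1<0$ on $R^2_+$. □

In particular, a bound $K(f'(x))=O(\|x\|\log\|x\|)$ at infinity, for a locally Lipschitz map with P₀ Jacobians, guarantees that (C1) and (C2) are equivalent. A bound $O(\|x\|\log^{1+\varepsilon}\|x\|)$ does not, for any $\varepsilon>0$.

## 6. Final Remarks

The two hypotheses of Zhao and Li can be read from the Jacobian with their exact constants. Their conclusions need less than these hypotheses: it is enough that the local constants define a complete weight. Among positive nonincreasing radial weights, in dimension at least two, this requirement cannot be weakened. The proofs of Theorems 3.1 and 4.1 both add a perturbation that converts a quantitative inequality into the P₀ property, which can then be carried across a box.

Two questions remain open here. Theorem 3.2 is proved only on the whole space, and we do not know whether the co-P₀ constant is local on a proper box. Also, for nonradial weights we have proved that completeness is sufficient, but we have not determined the exact condition.
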